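# FEASIBLE SETS FOR WHICH THE MULTIPLIER FUNCTION METHOD CAN BE GLOBALLY EXACT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT.

It is asked which feasible sets can be described by equations whose generalized Lagrangian, in the sense of Fletcher and Mårtensson, is globally exact for every smooth coercive objective with bounded Hessian. The equations are to be smooth, and of full rank on the feasible set and on a dense set. They may contain extra variables, which they force to zero.

For a manifold of finite type it is shown that such equations exist if and only if the manifold is stably parallelizable and homeomorphic to an open subset of a contractible polyhedron. No compact manifold other than a point qualifies, and a surface qualifies exactly when it is planar. Linear inequalities with independent active gradients escape the obstruction when they are treated by squared slack variables.

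## TABLE OF CONTENTS

1. Introduction
2. Auxiliary results
3. Global exactness. Equality constraints
4. Inequality constraints
5. Examples and practical considerations
6. References

## 1. INTRODUCTION.

This paper concerns the global behaviour of a classical way of removing constraints. A function $f(u)$ is to be minimized over $u\in R^n$ subject to $g(u)=0$, where $g:R^n\to R^m$. All data are infinitely differentiable. On the open set $D$ where $g_u$ has rank $m$, Mårtensson [1] and Fletcher [2] form the multiplier function and the generalized Lagrangian

$$\mu(u)=-(g_ug_u^T)^{-1}g_uf_u,\qquad H(u)=f+\mu^Tg+cg^Tg .$$

Let $N=g_u^T(g_ug_u^T)^{-1}g$ be the Newton vector, that is, the shortest solution of $g_u\xi=g$. Then

$$H=f-f_u^TN+c|g|^2. \tag{1}$$

We call $H$ *globally exact* if, for all sufficiently large $c$, its global minimizers on $D$ exist and are precisely the solutions of the constrained problem.

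Earlier work on the behaviour of $H$ far from a solution follows two main lines. One confines the minimization to a compact part of $D$, as in Bertsekas [3] and Goyens, Eftekhari and Boumal [4]. The other alters $H$ by barrier terms or regularized multipliers, as in Di Pillo and Grippo [5], Lucidi [6], and Estrin et al. [7]. Dolgopolik [8] reduces global exactness of a given penalty function to local exactness and a condition on its sublevel sets.

In these works the equations are regarded as given. But a feasible set can be described by many systems of equations, and $H$ depends on the choice. Section 5 shows that $H$ is globally exact in the first example of [1], and unbounded below for every $c$ in the last. This suggests the question studied here: *when can a failure be repaired by rewriting the constraints, and when is it caused by the feasible set itself?*

The main result is theorem 5 in section 3. It concerns manifolds of finite type, a class which contains all nonsingular real algebraic sets. The objectives are the coercive functions with bounded Hessian. The equations must have full rank on the feasible set and on a dense set, and may contain extra variables constrained to vanish. The equations can then be chosen to make $H$ globally exact if and only if the manifold is stably parallelizable and homeomorphic to an open subset of a contractible polyhedron. When this holds, $H$ can also be made smooth on the whole space.

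Every regular zero set is stably parallelizable, so the second condition is the essential one. It excludes all compact manifolds except a point. In the compact setting of [4], therefore, no choice of analytic equations makes the confinement unnecessary.

The slack variable technique of [1] is treated in section 4. It gives a globally exact function for linear inequalities with independent active gradients, even when the feasible set of the transformed problem is a compact manifold.

I know of no earlier characterization of this kind, but several of the ideas used have a history. Controlling the Newton flow by a coercive function is a method of global inversion theory, and for local diffeomorphisms part iii) of theorem 1 is close to results of Zampieri [9]. Tubular neighbourhoods generated by a radial vector field are used by Bursztyn, Lima and Meinrenken [10].

Hector and Peralta-Salas [11] use the submersion theorem to study which submanifolds lie in fibres of submersions. Closed curves in $R^3$ do, so the obstruction found here is not just a matter of $g_ug_u^T$ becoming singular.

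## 2. AUXILIARY RESULTS.

Write $Z=g^{-1}(0)$, and let $M=Z\cap D$ be the manifold of regular zeros. The map $g$ is a *submersion* if it has rank $m$ everywhere. If $g$ is analytic and $M\neq\emptyset$, then $D$ is dense. The derivative of a function $\varphi$ along a vector or vector field $X$ is written $X\varphi$.

Let $\mathcal F$ be the class of smooth functions with bounded Hessian which tend to $+\infty$ as $|u|\to\infty$. A manifold has *finite type* if it is diffeomorphic to the interior of a compact manifold with possibly empty boundary. It is *stably parallelizable* if its tangent bundle becomes trivial when a trivial bundle is added. A *polyhedron* is the space of a countable, locally finite, finite-dimensional simplicial complex.

The five lemmas below are known. Short proofs of the first two are included.

**Lemma 1** (Newton coordinates)

There are a positive continuous function $\delta$ on $M$ and a diffeomorphism $\Psi$ from $\{(x,y)\in M\times R^m;\ |y|<\delta(x)\}$ onto a neighbourhood of $M$, such that $\Psi(x,0)=x$ and $g(\Psi(x,y))=y$. In these coordinates $N$ is the radial field $y\,\partial_y=\sum_i y_i\,\partial/\partial y_i$.

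Proof: Solve $u'=g_u^T(g_ug_u^T)^{-1}y$ with $u(0)=x$, and put $\Psi(x,y)=u(1)$. Then $g(u(s))=sy$ and $u(s)=\Psi(x,sy)$, which gives the stated identities. The differential of $\Psi$ is invertible along $M\times\{0\}$, so $\Psi$ is a diffeomorphism on a neighbourhood of that set. ∎

**Lemma 2** (Localization, compare [3], [8])

Let $Z=M$, and let the constrained problem have a solution, with value $f^*$. Assume that there are a compact set $K$ and a constant $C$ such that, for all large $c$, every $u\in D$ with $H(u)\le f^*$ satisfies $u\in K$ and $c|g(u)|^2\le C$. Then $H$ is globally exact.

Proof: As $c\to\infty$, such points approach the compact set $K\cap M$. For large $c$ they are therefore of the form $\Psi(x,y)$, with $x$ in a fixed compact set and $y$ small. Put $\varphi(s)=f(\Psi(x,sy))$. By (1), lemma 1 and Taylor's formula,

$$H=\varphi(1)-\varphi'(1)+c|y|^2\ \ge\ f(x)+(c-C')|y|^2,$$

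where $C'$ is independent of $c$. For $c>C'$, the inequality $H\le f^*$ forces $y=0$ and $f(x)=f^*$. Conversely, $H=f^*$ at every solution. ∎

**Lemma 3** (Submersion theorem of Phillips [12], in the relative form of [13], section 7.2)

Let $W$ be a manifold without boundary. Let $T$ be a closed subset which is a submanifold with boundary of the same dimension, and assume that no component of $W\setminus T$ has compact closure. Let a submersion into $R^j$ be given near $T$. If its differential near $T$ extends to a fibrewise surjective linear map $TW\to R^j$, then it agrees near $T$ with a submersion $W\to R^j$.

**Lemma 4** (Stallings [14])

If $E$ is a contractible manifold without boundary, of dimension at least four, then $E\times R$ is diffeomorphic to a Euclidean space.

**Lemma 5** (Dikin's bound, see Stewart [15] and Todd [16])

If the matrix $B$ has independent columns, then $(B^T\Lambda B)^{-1}B^T\Lambda$ is bounded as $\Lambda$ ranges over all positive definite diagonal matrices.

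## 3. GLOBAL EXACTNESS. EQUALITY CONSTRAINTS.

By (1), a lower bound on $H$ limits the growth of $f$ along Newton trajectories leaving the feasible set. The first theorem draws the topological consequences of such a limit.

**Theorem 1**

Let $M\ne\emptyset$, let $F\ge1$ be smooth and coercive, and let $r,C>0$. Assume that at every point of a dense subset of $R^n$ there is a vector $\xi$ with

$$g_u\xi=g,\qquad F_u^T\xi+r|\xi|\le C\,(F+|g|^2). \tag{2}$$

Then the following hold.

i) There is a diffeomorphism $\Psi$ of $M\times R^m$ onto an open subset of $R^n$ such that $\Psi(x,0)=x$, and $\Psi(K\times R^m)$ is closed in $R^n$ for every compact $K\subset M$.

ii) $R^n\setminus Z$ is diffeomorphic to $\Sigma\times R$ for some manifold $\Sigma$.

iii) If $M$ has a compact component, then $Z$ is a single point.

iv) If $\dim M\ge1$, any two compact boundaryless submanifolds of $M$ of complementary dimensions have intersection number zero. This holds modulo 2, and over the integers if they are oriented.

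Proof: Put $p=C+3$ and $G=F+|g|^2$. On $R^n\setminus Z$ define

$$P_1=p\log|g|-\log G,\qquad P_2=P_1+\log|g| .$$

Bounds on $|P_1|$ and $|P_2|$ give bounds on $\bigl|\log|g|\bigr|$ and on $F$. Hence $(P_1,P_2):R^n\setminus Z\to R^2$ is proper.

We construct a smooth vector field $X$ on the open set $\Omega=(R^n\setminus Z)\cup M$ which equals $N$ near $M$ and satisfies, off $Z$,

$$XP_1>0,\qquad XP_2>0,\qquad 1<X(P_1+P_2)<2p+2 . \tag{3}$$

Fix $u\notin Z$. Take points $u_\nu\to u$ with vectors $\xi_\nu$ satisfying (2). A subsequence of $(\xi_\nu,1)/(1+|\xi_\nu|)$ converges to a pair $(\zeta,\tau)$ with $\tau\ge0$ and $|\zeta|+\tau=1$. At $u$ we then have

$$g_u\zeta=\tau g,\qquad F_u^T\zeta+r|\zeta|\le C\tau G .$$

Thus $\zeta\log|g|=\tau$ and $\zeta G\le(C+2)\tau G-r|\zeta|$. It follows that

$$\zeta P_2\ \ge\ \zeta P_1\ \ge\ \tau+r|\zeta|/G\ >\ 0 .$$

A suitable positive multiple of $\zeta$, regarded as a constant field, satisfies (3) on a ball about $u$ which misses $Z$.

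The open set $\{u\in D;\ |N\log G|<1/2\}$ contains $M$, and on it $N$ satisfies (3) off $Z$. This set and the balls cover $\Omega$. Since (3) is a convex condition, a locally finite partition of unity combines the local fields into the required $X$.

The field vanishes on $M$. Along every other trajectory $P_1$ and $P_2$ change at bounded rates. By properness the trajectory stays in a compact part of $R^n\setminus Z$ during bounded time intervals. The flow $\Phi_t$ of $X$ therefore exists on $\Omega$ for all real $t$. Each trajectory outside $Z$ crosses $\Sigma=\{P_1+P_2=0\}$ exactly once, and transversally. This proves ii).

Shrink $\delta$ in lemma 1 so that $X=N$ on the image of $\Psi$. Extend $\Psi$ to $M\times R^m$ by

$$\Psi(x,y)=\Phi_t\bigl(\Psi(x,e^{-t}y)\bigr),\qquad t\ \text{large}.$$

The value does not depend on $t$, since $X=y\,\partial_y$ in Newton coordinates. As each $\Phi_t$ is a diffeomorphism, the extension is an injective local diffeomorphism.

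Let $K\subset M$ be compact. By (3), $(P_1+P_2)(\Psi(x,y))\to\infty$ as $|y|\to\infty$, uniformly for $x\in K$. But $P_1+P_2$ is bounded above on bounded subsets of $R^n\setminus Z$. So $\Psi$ is proper on $K\times R^m$, and i) follows.

If $K$ is a compact component of $M$, then $\Psi(K\times R^m)$ is open and closed, and hence equals $R^n$. Then $K$ is a contractible compact manifold without boundary, that is, a point. Since $\Psi(x,y)\notin Z$ for $y\ne0$, this proves iii).

Let $A$ and $B$ be nonempty submanifolds as in iv), perturbed to be transversal in $M$. By iii), both have positive codimension in $M$. The set $\hat A=\Psi(A\times R^m)$ is a closed submanifold of $R^n$ of positive codimension. It meets $B$ transversally in $A\cap B$, and with the orientations induced by $\Psi$ the two intersection numbers agree up to sign. In $R^n$ the manifold $B$ can be contracted to a point outside $\hat A$. Homotopy invariance of intersection numbers gives iv). ∎

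Call $g$ *stably bounded* if there are a smooth $f$ with $f(u)/|u|\to\infty$, affinely independent vectors $a_0,\dots,a_n$, and a value of $c$, such that $H$ is bounded below on $D$ for each of the objectives $f-a_i^Tu$. Taking $f=|u|^2$ shows that global exactness for all objectives in $\mathcal F$ implies stable boundedness.

**Theorem 2**

Let $D$ be dense and $M\neq\emptyset$. If $g$ is stably bounded, then i) to iv) of theorem 1 hold.

Consequently, if one of them fails and $f(u)/|u|\to\infty$, there is an affine hyperplane such that, for every $a$ outside it and every $c$, the function $H$ for the objective $f-a^Tu$ is unbounded below.

Proof: Let $\bar a$ be the mean of the $a_i$, and put $b_i=a_i-\bar a$. There is $r>0$ such that $\max_i(-b_i^T\xi)\ge r|\xi|$ for all $\xi$. Let $F=f-\bar a^Tu+\text{const}$, with the constant chosen so that $F\ge1+|u|$. By (1), the assumed lower bounds give, on $D$,

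$$F_u^TN-b_i^TN\ \le\ F-b_i^Tu+c|g|^2+\text{const}\ \le\ C(F+|g|^2).$$

Maximizing over $i$ gives (2) with $\xi=N$.

For the last statement, note that $H$ is nondecreasing in $c$. The vectors $a$ for which some $c$ gives a lower bound therefore cannot include $n+1$ affinely independent ones. ∎

We turn to sufficient conditions.

**Theorem 3**

Let $Z=M\neq\emptyset$, and let $|N|\le\kappa(1+|g|)$ on $D$ for some constant $\kappa$. Then $H$ is globally exact for every $f\in\mathcal F$.

Proof: We may assume that the unconstrained minimum of $f$ is zero. If $L$ bounds the Hessian, then $|f_u|^2\le2Lf$. Hence

$$|\mu^Tg|\le\kappa|f_u|(1+|g|)\le\tfrac12f+L\kappa^2(1+|g|)^2,$$

and

$$H\ \ge\ \tfrac12f-2L\kappa^2+(c-2L\kappa^2)|g|^2 . \tag{4}$$

Since $f$ is coercive, lemma 2 applies. ∎

The bound in theorem 3 depends on the Euclidean metric. The next theorem derives it from a condition which does not.

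Let $g:E\to R^m$ be a submersion on a manifold, with nonempty zero set $M$. Call $g$ *radial* if there are

- a complete vector field $X$ on $E$ with $Xg=g$, and
- a diffeomorphism $\Psi$ of $M\times R^m$ onto an open subset of $E$, with $\Psi(x,0)=x$, in which $g=y$ and $X=y\,\partial_y$.

This property is preserved by diffeomorphisms of $E$. It is also preserved when a variable $z$ and the equation $z=0$ are added, since $X$ can be replaced by $X+z\,\partial_z$.

**Theorem 4**

Let $g:R^n\to R^m$ be radial. There is a smooth function $\psi$ such that $e^\psi g$ is a submersion whose Newton vector has length at most 1. For the equations $e^\psi g=0$, the function $H$ is therefore smooth on $R^n$ and globally exact for every $f\in\mathcal F$.

Proof: It suffices to find $\psi$ with

$$1+X\psi\ \ge\ \max\{\tfrac12,|X|\}. \tag{5}$$

Indeed, the Jacobian of $e^\psi g$ is $e^\psi g_u(I+X\psi_u^T)$, and the last factor has determinant $1+X\psi>0$. This Jacobian maps $X/(1+X\psi)$ to $e^\psi g$. The shortest vector with that image thus has length at most 1.

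Choose a smooth $\rho\ge0$ such that $1+\rho\ge|X|$ everywhere and $\rho=0$ where $|X|\le1/2$. With $\Phi_s$ the flow of $X$, put

$$\psi_0(u)=\int_{-\log|g(u)|}^{0}\rho(\Phi_su)\,ds,\qquad u\notin M .$$

Since $g(\Phi_su)=e^sg(u)$, we have $X\psi_0=\rho$. So $\psi_0$ satisfies (5) off $M$. It remains to modify it near $M$.

Choose a smooth positive $\delta(x)$ so small that $|X|\le1/2$ and $|\Psi(x,y)-x|\le1$ on

$$U=\{\Psi(x,y);\ |y|\le\delta(x)\}.$$

As $M$ is closed, the second condition makes $U$ closed in $R^n$. On $U\setminus M$ the function $\psi_0$ is constant along rays in $y$. Hence $|\psi_0|\le b(x)$ there, for some smooth positive $b$ on $M$.

Let $\beta$ be smooth, equal to 0 on $(-\infty,-5]$ and to 1 on $[-1,\infty)$, with $|\beta'|\le1/2$. Put

$$\psi=\psi_0\cdot\beta\!\left(\frac{\log(|y|/\delta(x))}{b(x)}\right)\quad\text{on }U\setminus M,$$

and let $\psi=0$ on $M$ and $\psi=\psi_0$ outside $U$. This function vanishes near $M$ and equals $\psi_0$ near the boundary of $U$, so it is smooth. On $U\setminus M$ we have $|X\psi|=|\psi_0\beta'|/b\le1/2$. Thus (5) holds everywhere. ∎

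The characterization can now be proved.

**Theorem 5**

Let $M$ be a nonempty submanifold of $R^n$, without boundary, closed as a subset, and of finite type. The following are equivalent.

i) For some $\ell\ge0$, the set $M\times\{0\}\subset R^{n+\ell}$ is the zero set of a submersion for which $H$ is globally exact for every objective of class $\mathcal F$ on $R^{n+\ell}$.

ii) For some $\ell\ge0$, the set $M\times\{0\}\subset R^{n+\ell}$ is the zero set of a stably bounded map which has full rank on $M\times\{0\}$ and on a dense set.

iii) $M$ is stably parallelizable and homeomorphic to an open subset of a contractible polyhedron.

Proof: It has already been noted that i) implies ii). Put $k=\dim M$. By removing collars, choose compact submanifolds with boundary $M_0\subset M_1\subset M_2$ of $M$ such that $M\setminus\operatorname{int}M_0=\partial M_0\times[0,\infty)$ and $M_s=M_0\cup(\partial M_0\times[0,s])$. Then $\operatorname{int}M_0$ is diffeomorphic to $M$.

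*ii) implies iii).* The equations trivialize the normal bundle, so $M$ is stably parallelizable. By theorem 2 there is a map $\Psi$ as in theorem 1 i). Since $\Psi(M_0\times R^m)$ is closed, the closed set

$$Y=R^{n+\ell}\setminus\Psi(\operatorname{int}M_0\times R^m)$$

is a manifold with boundary $\Psi(\partial M_0\times R^m)$. Put $Q=Y\cup M_0$. The two pieces meet in the compact submanifold $\partial M_0$, and compatible triangulations make $Q$ a polyhedron. The set $Q\setminus Y=\operatorname{int}M_0$ is open in $Q$.

Because $\partial M_0$ has a collar and $R^m$ contracts to its origin, $M_0\times R^m$ retracts onto $(M_0\times\{0\})\cup(\partial M_0\times R^m)$. Extended by the identity on $Y$, this gives a retraction of $R^{n+\ell}$ onto $Q$. Hence $Q$ is contractible.

*iii) implies i).* Let $M$ be open in a contractible polyhedron $Q$. A compact component of $M$ would equal $Q$, and so be a single point $u^*$. In that case theorem 3 applies to $g=u-u^*$. We may thus assume that $k\ge1$ and that $M$ has no compact component. The construction has four steps.

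*Step 1. A contractible manifold containing $M_2\times R^j$.* The open sets $M$ and $Q\setminus M_0$ cover $Q$, and their intersection deforms onto $\partial M_2$. So $Q$ is homotopy equivalent to the double mapping cylinder of

$$M_2\longleftarrow\partial M_2\longrightarrow Q\setminus M_0 . \tag{6}$$

The set $Q\setminus M_0$ is a polyhedron. For large $j$ it is homotopy equivalent to an open set $O\subset R^{k+j-1}$, namely an open regular neighbourhood of a properly embedded copy. Fix such a $j>k$.

By general position, the resulting map $\partial M_2\to O$ is homotopic to a smooth embedding. Its normal bundle is stably trivial and has rank $j>\dim\partial M_2$, so it is trivial. We obtain an open embedding $\iota:\partial M_2\times R^j\to O$. The set

$$V=\bigl(O\times(0,\infty)\bigr)\cup\bigl(\iota(\partial M_2\times R^j)\times\{0\}\bigr)$$

is a manifold with boundary $\partial M_2\times R^j$, and its projection onto $O$ is a homotopy equivalence.

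Glue $V$ to $M_2\times R^j$ along the common boundary. The result is a manifold $W$ without boundary, in which $M_2\times R^j$ is closed. It has the homotopy type of the double mapping cylinder of (6), so it is contractible.

*Step 2. A submersion on $W$.* Denote the coordinates on $M_2\times R^j$ by $(x,y)$, and trivialize $TW$. The differential $dy$ becomes a map from $M_2\times R^j$ to the space of $j\times(k+j)$ matrices of rank $j$. That space is $(k-1)$-connected.

Every component of $M_2$ has nonempty boundary, so $M_2$ has the homotopy type of a complex of dimension at most $k-1$. The map is therefore null-homotopic, and it extends over $W$ by the homotopy extension property.

Put $T=M_1\times R^j$. As $W$ is connected, every component of $W\setminus T$ contains a fibre $\{x\}\times R^j$ with $x\in M_2\setminus M_1$. Such a fibre is closed and noncompact. Lemma 3 now gives a submersion $\eta:W\to R^j$ with $\eta=y$ on $T$.

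*Step 3. A radial system.* Let $\chi(x)$ be smooth, equal to 1 on $M_0$, and supported in $\operatorname{int}M_1$. Extended by zero, it is a smooth function on $W$. Consider the open subset

$$E=\bigl(W\times(-\infty,0)\bigr)\cup\bigl(\operatorname{int}M_0\times R^j\times R\bigr)$$

of $W\times R$, with last coordinate $t$. On $E$ define

$$g=\bigl(|t|^{1-\chi}\eta,\ t\bigr),\qquad X=\chi\,y\,\partial_y+t\,\partial_t .$$

On the second part of $E$ this is read as $g=(y,t)$. On the first part $t\neq0$. Hence $g$ is smooth, and its zero set is $\operatorname{int}M_0\times\{0\}\times\{0\}$.

The map $g$ is a submersion. This is clear on the second part of $E$. For fixed $t<0$, its first component has the invertible derivative $|t|^{1-\chi}I$ with respect to $y$ on $T$, and equals $|t|\eta$ off the support of $\chi$.

The flow of $X$ multiplies $t$ by $e^s$ and, on $T$, multiplies $y$ by $e^{\chi s}$. It preserves $E$ and exists for all $s$. From $X\chi=0$ and $X\eta=\chi\eta$ we get $Xg=g$. The second part of $E$ supplies the required coordinates, so $g$ is radial.

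*Step 4. Transfer to the given set.* Moving $t$ linearly to $-1$ deforms $E$ onto $W\times\{-1\}$, so $E$ is contractible. Add one variable, constrained to vanish, and apply lemma 4. We obtain a radial submersion $g'$ on some $R^\ell$, whose zero set $M'$ is diffeomorphic to $M$.

The two copies are matched by Klee's device of two shears. Extend a diffeomorphism $M\to M'$ to a smooth map $\alpha:R^n\to R^\ell$, and extend its inverse to a smooth map $\gamma:R^\ell\to R^n$. Then

$$\Theta(u,z)=\bigl(u-\gamma(z+\alpha(u)),\ z+\alpha(u)\bigr)$$

is a diffeomorphism of $R^{n+\ell}$ which takes $M\times\{0\}$ onto $\{0\}\times M'$. The latter is the zero set of the radial submersion $(u,z)\mapsto(u,g'(z))$. Composing this submersion with $\Theta$ and applying theorem 4 proves i). ∎

## 4. INEQUALITY CONSTRAINTS.

In [1], inequalities $h^i(u)\le0$, $i=1,\dots,m$, are replaced by the equations

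$$g^i(w)=h^i(u)+v_i^2=0,\qquad w=(u,v),$$

and $H$ is formed in the variables $w$. If the gradients of the active constraints are independent at each feasible $u$, then $g_w$ has full rank on the zero set of $g$.

A compact feasible set is turned in this way into a compact manifold of dimension $n$, to which theorem 2 applies. However, the objective does not depend on $v$. For linear constraints this is enough to avoid the obstruction.

**Theorem 6**

Let $h(u)=Au-b$. Assume that the feasible set is nonempty and that the active rows of $A$ are independent at each feasible point. Then $H(w)$ is globally exact for every $f(u)$ in $\mathcal F$. If the feasible set is compact, the same holds for every smooth $f$ with bounded Hessian, and in particular for linear $f$.

Proof: With $V=\operatorname{diag}(2v_i)$ we have $\mu=-(AA^T+V^2)^{-1}Af_u$. Apply lemma 5 to

$$B=\begin{bmatrix}A^T\\ I\end{bmatrix},\qquad \Lambda=\begin{bmatrix}I&0\\0&V^2\end{bmatrix}.$$

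This gives $|\mu|\le\kappa|f_u|$, with $\kappa$ depending only on $A$, whenever all $v_i\neq0$. By continuity the bound holds throughout $D$.

For $f\in\mathcal F$, the estimate (4) follows as before. For large $c$ it bounds $u$ and $c|g|^2$ on the set $\{H\le f^*\}$. Then $v$ is bounded too, and lemma 2 applies.

If the feasible set is compact, then $Au\le0$ only for $u=0$. Hence $|u|\le C(1+|h_+|)$, where $h_+$ is the positive part of $h$. Since $|h_+|\le|g|$, a bound on the Hessian gives $|f|+|f_u|^2\le C'(1+|g|^2)$. Therefore $H\ge-C''+(c-C'')|g|^2$, and lemma 2 applies again. ∎

For nonlinear inequalities the obstruction reappears on the sets where a given group of constraints is active. For a nonempty index set $S$, write $h_S=(h^i)_{i\in S}$.

**Theorem 7**

Let $h$ be analytic. Let $f$ satisfy $f(u)/|u|\to\infty$ and $|h_+|^2\le C(1+|f|)$. Assume that, for some $c$, the function $H(w)$ is bounded below for each objective $f-a_i^Tu$, where $a_0,\dots,a_n$ are affinely independent. Then the conclusions of theorem 1 hold for every $h_S$ which has a regular zero.

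If in addition the feasible set is compact and nonempty, with independent active gradients at each point, then every maximal set of simultaneously active constraints has $n$ elements.

Proof: By analyticity, the Jacobian of $h_S$ has full rank on a dense set. At a point $u$ of that set choose

$$v_i=0\quad(i\in S),\qquad v_i^2=1+\max\{-h^i,0\}\quad(i\notin S).$$

Then $w\in D$. The rows $i\in S$ of the equation $g_wN=g$ show that the $u$-component $\xi$ of $N$ satisfies $(h_S)_u\xi=h_S$.

For $i\notin S$ we have $g^i=1+h^i_+$. With $F$ as in the proof of theorem 2, it follows that $|g|^2\le|h_S|^2+C'F$. The computation in that proof now gives (2) for $h_S$ and $\xi$, so theorem 1 applies.

Under the additional assumptions, let $S$ be a maximal active set. The feasible points with $h_S=0$ form a compact set of regular zeros. No other constraint is active on this set, so it is open in $h_S^{-1}(0)$. By theorem 1 iii) it is a single point, and hence $S$ has $n$ elements. ∎

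## 5. EXAMPLES AND PRACTICAL CONSIDERATIONS.

The first example of [1] is

$$f=(u_1-5)^2+(u_2-5)^2,\qquad g=(u_2-6)^2-4(u_1-3).$$

Here $|N|=|g|/|g_u|\le|g|/4$, so $H$ is globally exact by theorem 3. On the line $u_2=6$ one finds $H=5+(16c-1)(u_1-3)^2$. Global exactness therefore requires $c\ge1/16$, whereas the local threshold of [1] is $3/128$.

The last example of [1] has the constraint $|u|^2\le48$ and six simple bounds in $R^3$, and its objective has $f_u(0)\ne0$. Give the first slack variable the value 0 and the others the value 1. Then $\mu^1=-u^Tf_u/(2|u|^2)$, and the other multipliers are bounded near $u=0$. At $u=-\varepsilon f_u(0)$ we get $H=-24/\varepsilon+O(1)$. Thus $H$ is unbounded below for every $c$. With the bounds alone it would be globally exact, by theorem 6.

For spheres, Stiefel manifolds and all other compact manifolds of positive dimension, theorem 2 applies to every regular analytic description. The exceptional hyperplane cannot be omitted. For $g=|u|^2-1$ and $f=u^TAu$ with $A$ positive definite, $H=u^TAu/|u|^2+cg^2$ is bounded below.

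A surface of finite type satisfies the conditions of theorem 5 exactly when it is diffeomorphic to an open subset of the plane. Sufficiency is clear from condition iii) of that theorem. Conversely, the surface is orientable, and by theorem 1 it has no compact component and no two closed curves crossing transversally at just one point. Each component is therefore a punctured sphere. For instance, the complex curve $z_2^2=z_1^3-z_1$ is a punctured torus in $R^4$, and it is excluded.

Consider next the positions and velocities of a point moving on a sphere,

$$M=\{(x,y)\in R^{d+1}\times R^{d+1};\ |x|=1,\ x^Ty=0\},\qquad d\ge1 .$$

This set satisfies the conditions of theorem 5 if and only if $d$ is odd. For even $d$ the sphere $y=0$ has self-intersection number $\pm2$, contrary to theorem 1 iv). For odd $d$ a nowhere vanishing tangent field on the sphere gives $M\cong M'\times R$, where $M'$ is the interior of a compact manifold. Such a product is open in the cone over that compact manifold.

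The extra variables in theorem 5 cannot always be dispensed with. Let $M\subset R^3$ be a straight line with a trefoil knot tied in it. It is diffeomorphic to $R$, so suitable equations exist for some $\ell$. If they existed for $\ell=0$, theorem 1 ii) would give $R^3\setminus M\cong\Sigma\times R$. The connected orientable surface $\Sigma$ would have first homology $\mathbb Z$, and so be an annulus. This is impossible, because the trefoil group is not abelian.

The equations constructed in theorem 5 are not explicit. A simple remedy is available if the feasible set may be enlarged by a *free* variable. Let $g$ have full rank on its nonempty zero set $M$, let $f\in\mathcal F$, and minimize

$$f(u)+t^2\quad\text{subject to}\quad e^tg(u)=0 .$$

The feasible set is now $M\times R$, and the solutions are the points $(u^*,0)$, where $u^*$ solves the original problem. The vector $(0,1)$ solves the Newton equation, so $|N|\le1$. By theorem 3 the generalized Lagrangian of this problem is globally exact on its domain, whatever the topology of $M$. The matrix to be inverted is proportional to $g_ug_u^T+gg^T$, which resembles the regularizations in [5] and [6].

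Global exactness concerns global minimizers only. None of these results excludes infeasible local minimizers of $H$ at higher levels.
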